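# Momentum LMS Theory beyond Linearity: Slow Inputs, Holonomy, and Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonlinear system can be rewritten exactly as a linear regression with a time-varying parameter, and this parameter varies slowly when the input does. This has been proposed as a reason why the Momentum Least Mean Squares (MLMS) algorithm works on nonlinear systems. We ask whether its prediction error really vanishes as the input speed $\varepsilon$ tends to zero. For all smooth exciting data, without stationarity, we determine the error up to constants by a variational formula. For inputs built from cycles, the mean-square error has exact order $1$, $\varepsilon$ or $\varepsilon^2$, according to rigid motions attached to the cycles, and we compute its limit. For every nonaffine analytic system and a generic periodic input, the error fails to vanish exactly when the number of inputs is odd and at least three. It can even exceed the power of the output. Projection onto a large enough box restores the order $\varepsilon^2$. All results include normalized LMS.

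## 1 Introduction

Data streams from physical systems are often sampled much faster than the underlying signals change. The systems are usually nonlinear, yet they are commonly predicted by linear adaptive filters, on the expectation that a linear model can be refitted as the operating point moves.

The theory of such filters concerns linear models with drifting parameters. For LMS, tracking bounds under general excitation conditions were established by Guo (1994) and Guo et al. (1997). For projected gradient methods, the loss is bounded in terms of the path length of the parameter (Zinkevich, 2003). Sahu et al. (2026) studied the cost of momentum under drift for strongly convex risks. Jin et al. (2026) obtained tracking bounds for MLMS on nonstationary data, and an excitation-free prediction bound for its projected version.

Jin et al. also introduced a *formal linear representation* (FLR), which turns a nonlinear system into a time-varying linear regression. They suggested that it may explain the success of LMS-type methods on nonlinear problems. The most favorable case for this explanation is a smooth noise-free system with a slow input, since the FLR parameter then moves by $O(\varepsilon)$ per sample. This leads to our question: *does the prediction error of MLMS vanish as $\varepsilon\to0$?*

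The bounds above do not decide this. Slowing the input also slows the excitation, and at a fixed step-size the two effects are of the same order.

Some related effects are known. Parameters can drift when excitation is absent (Sethares et al., 1986), and the convergence rate of gradient estimators deteriorates at high gain (Sondhi and Mitra, 1976). The closest precedent we know is the equivalence of LMS with a time-invariant notch filter for sinusoidal regressors (Glover, 1977), which already shows that some slow signals pass unattenuated. We also borrow from adiabatic theory the idea that slow evolution produces parallel transport (Kato, 1950; Simon, 1983). Our contributions are as follows.

- First, we give matching upper and lower bounds on the prediction error for arbitrary smooth exciting data. Only parameter motion *along* the regressor becomes cheaper when the input is slowed.
- Second, we classify periodic and randomly switched cycles by their holonomy, compute the limiting error, and identify the generic behavior in every dimension. Every smooth nonaffine system with at least two inputs has an exciting periodic input on which the error does not vanish.
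- Finally, we prove that projected MLMS has mean-square error $O(\varepsilon^2)$ without excitation. On these data, the bound of Jin et al. gives $O(\beta/\mu+\varepsilon/\mu)$, where $\mu$ is the step-size and $\beta$ the momentum.

Section 2 formulates the problem and Section 3 describes the algorithm. Section 4 states the results, Section 5 works out an example, and Section 6 concludes. The proofs are in the Appendix.

## 2 Problem formulation

Consider a nonlinear system with input $\phi(t)\in\mathbb R^d$, a reference signal $\bar\phi(t)$, and the associated regressor:
$$
y(t)=f(\Theta(t),\phi(t)),\qquad \varphi(t)=\begin{pmatrix}1\\ \phi(t)-\bar\phi(t)\end{pmatrix}. \tag{1}
$$
The algorithm receives $\varphi_k=\varphi(t_k)$ and $y_{k+1}=y(t_k)$, where $t_k=k\varepsilon$. The signals in (1) do not depend on $\varepsilon$.

**Definition 1.** A *linear representation* is a locally Lipschitz function $\theta:[0,\infty)\to\mathbb R^{d+1}$ with $\varphi(t)^\top\theta(t)=y(t)$ for all $t$.

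The FLR is the representation formed by $f(\Theta,\bar\phi)$ and $\int_0^1\nabla_\phi f(\Theta,\bar\phi+\lambda(\phi-\bar\phi))\,d\lambda$.

### 2.1 Notations and assumptions

**Notations.** We write $|\cdot|$ for the Euclidean norm. For sequences and for functions, respectively, define the seminorms
$$
\|x\|^2=\limsup_{N\to\infty}\frac1N\sum_{k<N}|x_k|^2,\qquad \|x\|^2=\limsup_{N\to\infty}\frac1N\int_0^N|x(t)|^2dt .
$$
Put
$$
r=|\varphi|\ge1,\qquad n=\varphi/r,\qquad h=y/r,\qquad P=I-nn^\top .
$$
A subscript $k$ on these and later functions of $t$ denotes evaluation at $t_k$. Positive constants $c,C$ may change from line to line and never depend on $\varepsilon$ or time. The relation $A\asymp B$ means $cB\le A\le CB$ for all sufficiently small $\varepsilon$.

**Assumption 1.** The functions $\varphi$ and $y$ are $C^3$, and they and their first three derivatives are bounded.

**Assumption 2.** There is $\alpha>0$ such that $\int_j^{j+1}nn^\top dt\ge\alpha I$ for all integers $j\ge0$.

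**Remark 1.** Assumption 2 is persistent excitation over about $1/\varepsilon$ samples. The tracking theorems of Jin et al. require the step-size to shrink as this window grows. Here the step-size is fixed.

## 3 The MLMS Algorithm

With $\delta\ge0$ and arbitrary initial values, MLMS is
$$
e_k=y_{k+1}-\varphi_k^\top\hat\theta_k,\qquad
\hat\theta_{k+1}=\hat\theta_k+\frac{\mu e_k\varphi_k}{\delta+|\varphi_k|^2}+\beta(\hat\theta_k-\hat\theta_{k-1}). \tag{2}
$$
Its mean-square prediction error is $J(\varepsilon)=\|e\|^2$. Unless stated otherwise,
$$
0\le\beta<1,\qquad 0<\mu<\bar\mu:=\frac{2(1-\beta)^2}{1+\beta}. \tag{3}
$$
This is the circle-criterion range of Ugrinovskii et al. (2022, Theorem 3) in the limit of a zero lower sector bound. For $\beta=0$ it is the usual range $0<\mu<2$.

Define
$$
b=\frac{\beta}{1-\beta},\qquad a(t)=\frac{\mu r^2}{(1-\beta)(\delta+r^2)},\qquad \omega(t)=\frac1{a(t)}-\frac12-b .
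$$
The function $\omega$ is bounded, and (3) gives $\omega\ge\omega_0$ for some $\omega_0>0$. Set
$$
u_k=a_ke_k/r_k,\qquad s_k=\hat\theta_k-\hat\theta_{k-1},\qquad z_k=\hat\theta_k+bs_k .
$$
The shifted iterate $z_k$ is standard (Ghadimi et al., 2015). Then $\|u\|\asymp\|e\|$, and (2) becomes
$$
z_{k+1}=z_k+u_kn_k,\qquad s_{k+1}=\beta s_k+(1-\beta)u_kn_k,\qquad h_k=n_k^\top(z_k-bs_k)+\frac{u_k}{a_k}. \tag{4}
$$

**Remark 2.** The recursion is linear in the outputs. Zero-mean output noise independent of the signals therefore adds to $\mathbb E e_k^2$ a nonnegative term that does not involve $f$. We omit noise in order to isolate the effect of the nonlinearity.

## 4 Main Results

Define
$$
\mathcal K(\varepsilon)=\inf_\theta\big\{\|P\dot\theta\|+\varepsilon\|\dot\theta\|\big\},
$$
where the infimum is over all linear representations. The choice $\theta=hn$ shows that it is finite.

**Theorem 1.** *Under Assumptions 1 and 2,*
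$$
J(\varepsilon)\asymp\mathcal K(\varepsilon)^2 .
$$
*In particular, $J(\varepsilon)\to0$ if and only if there are linear representations with $\|\dot\theta\|<\infty$ and $\|P\dot\theta\|$ arbitrarily small.*

**Remark 3.** The term $\varepsilon\|\dot\theta\|$ is the parameter variation per sample, which is what the FLR argument suggests. The term $\|P\dot\theta\|$ measures motion orthogonal to the regressor, and it carries no factor $\varepsilon$. Since $\mathcal K$ does not involve $\mu$, $\beta$ or $\delta$, no fixed tuning in (3) changes the order of the error.

### 4.1 The Case of Periodic and Randomly Switched Cycles

In Sections 4.1 and 4.2, let $y=f(\phi)$ with $f\in C^\infty(\mathbb R^d)$, and let $\bar\phi=0$.

A *cycle* is a smooth $1$-periodic map $\gamma:\mathbb R\to\mathbb R^d$. It is *nondegenerate* if the constant $1$, the $d$ components of $\gamma$, and $f\circ\gamma$ are linearly independent functions. This says that the cycle is exciting and that no fixed linear model fits it exactly.

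**Assumption 3.** The cycles $\gamma_1,\dots,\gamma_M$ are nondegenerate and agree at $t=0$ up to the third derivative. The indices $i_0,i_1,\dots$ are i.i.d. with $\mathbb P(i_j=i)=\pi_i>0$, and $\phi(t)=\gamma_{i_j}(t)$ on $[j,j+1]$.

This implies Assumptions 1 and 2. Periodic inputs correspond to $M=1$.

Write a representation as $\theta=w+hn$ with $w\perp n$. Differentiation gives
$$
\dot w=-(\dot n^\top w)n-h\dot n+P\dot\theta. \tag{5}
$$
We call (5) with $P\dot\theta=0$ the *transport equation*. A *parallel field* is a solution $W\perp n$ of its homogeneous part, $\dot W=-(\dot n^\top W)n$.

The skew-symmetric matrix $\dot nn^\top-n\dot n^\top$ generates the evolution of $n$ and of all parallel fields. Hence transport around $\gamma_i$ is a rigid motion of the $d$-dimensional space $E=n(0)^\perp$:
$$
T_iw=R_iw+\tau_i,\qquad R_i\in SO(E).
$$
We call $T_i$ the *holonomy* of $\gamma_i$.

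Let $F=\bigcap_i\ker(I-R_i)$, and let $\nu$ be the orthogonal projection of $\sum_i\pi_i\tau_i$ onto $F$. Thus $\nu$ is the mean translation along the common rotation axes. For $x\in F$, let $W_{i,x}$ be the parallel field along $\gamma_i$ starting at $x$, and put $q_{i,x}=-\dot n^\top W_{i,x}$. Define $Q:F\to F$ by
$$
x^\top Qx'=\sum_i\pi_i\int_0^1\omega\,q_{i,x}\,q_{i,x'}\,dt ,
$$
where each integrand is evaluated along its own cycle. By (8) below, $Q$ is positive definite. Set
$$
x_*=Q^{-1}\nu,\qquad q_*(t)=q_{i_j,x_*}(t-j)\quad\text{for } t\in[j,j+1].
$$

**Theorem 2.** *Under Assumption 3, exactly one of the following cases occurs. The estimates hold almost surely for each sufficiently small $\varepsilon$, with deterministic constants.*

*(i) If $\nu\ne0$, then $\|(e_k-r_kq_*(t_k)/a_k)_k\|=O(\sqrt\varepsilon)$ and*
$$
J(\varepsilon)=J_0+O(\sqrt\varepsilon),\qquad J_0=\sum_i\pi_i\int_0^1\Big(\frac{r\,q_{i,x_*}}{a}\Big)^2dt>0 .
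$$
*For $M=1$, both remainders are $O(\varepsilon)$.*

*(ii) If $\nu=0$ and the $T_i$ have no common fixed point, then $J(\varepsilon)\asymp\varepsilon$. More precisely, the equation $\sum_i\pi_iT_i^{-1}p=p$ has a solution $p\in E$, and*
$$
\|\sqrt\omega\,u\|^2=\tfrac12\Lambda\varepsilon+O(\varepsilon^{3/2}),\qquad \Lambda=\sum_i\pi_i|T_i^{-1}p-p|^2>0 .
$$
*This case requires $M\ge2$.*

*(iii) If the $T_i$ have a common fixed point, then $J(\varepsilon)\asymp\varepsilon^2$.*

**Remark 4.** For $\delta=0$ we have $a\omega=1-\mu/\bar\mu$, and the role of momentum is explicit. In case (i), $J_0$ equals $(1-\mu/\bar\mu)^{-2}$ times a quantity independent of $\mu$ and $\beta$, so it increases with both. In case (ii), the smallest leading term of $\|e/r\|^2$ over $\mu$ is $\Lambda\varepsilon(1+\beta)/(1-\beta)$.

### 4.2 The Case of General and Generic Inputs

We next determine which of these behaviors a given system can exhibit.

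**Theorem 3.** *Let $f\in C^\infty(\mathbb R^d)$ be nonaffine.*

*(a) If $d=1$, every holonomy is the identity, so case (iii) always holds.*

*(b) If $d\ge2$ and $\phi(0)=0$, every orientation-preserving rigid motion of $E$ is the holonomy of a nondegenerate cycle that vanishes near $t=0$. Hence all three cases occur, and case (i) occurs for a periodic input.*

*(c) If $d\ge2$, then for every $\kappa\in(0,2)$ there is an input satisfying Assumptions 1 and 2 with $J(\varepsilon)\asymp\varepsilon^\kappa$.*

Let $\mathcal L_M$ be the linear space of $M$-tuples of cycles that agree at $0$ up to the third derivative, with the $C^\infty$ topology.

**Theorem 4.** *Let $f$ be real-analytic and nonaffine on $\mathbb R^d$. On an open dense subset of $\mathcal L_M$, the cycles are nondegenerate and $J(\varepsilon)$ has the following exact order.*

| Input | $d=1$ | $d$ even | $d\ge3$ odd |
|---|---|---|---|
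| periodic ($M=1$) | $\varepsilon^2$ | $\varepsilon^2$ | $1$ |
| randomly switched ($M\ge2$) | $\varepsilon^2$ | $\varepsilon$ | $\varepsilon$ |

**Remark 5.** The parity has a geometric source. In even dimension, a generic rigid motion has a fixed point. In odd dimension every rotation has an axis, so a generic rigid motion is a screw motion, and repeated cycles push the estimate along that axis.

The error builds up slowly. In the reduced equation (7) it is $O(\varepsilon t)$ after $t$ cycles, so it needs at least of order $1/\varepsilon$ cycles to reach its limit.

### 4.3 Prediction Analysis with Projection

The projected algorithm of Jin et al. applies the Euclidean projection onto a compact convex set $\mathcal D$ to the right-hand side of the update in (2).

**Assumption 4.** There is $\varrho>0$ such that, for every $t$, the set $\mathcal D$ contains a closed ball of radius $\varrho$ whose center $\theta(t)$ satisfies $\varphi(t)^\top\theta(t)=y(t)$.

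Any box $[-L,L]^{d+1}$ with $L>\sup|h|$ qualifies.

**Theorem 5.** *Let Assumptions 1 and 4 hold, with $0\le\beta<1$ and $0<\mu<2(1-\beta)$. Then projected MLMS satisfies $J(\varepsilon)=O(\varepsilon^2)$. If Assumption 3 also holds, then $J(\varepsilon)\asymp\varepsilon^2$.*

Projection was introduced to compensate for missing excitation. Theorems 2 and 5 show that on nonlinear systems it can change the order of the error even under persistent excitation.

## 5 An Example

Take $d=3$, a small amplitude $A>0$, and
$$
f(\phi)=\phi^{(1)}\phi^{(2)},\qquad \phi(t)=A(\cos2\pi t,\ \sin2\pi t,\ \cos4\pi t)^\top .
$$
Then $y=\frac12A^2\sin4\pi t$, and the cycle is nondegenerate. The FLR parameter $\frac12(0,\phi^{(2)},\phi^{(1)},0)^\top$ moves by at most $\pi A\varepsilon$ per sample.

The last three components $W'$ of a parallel field satisfy $\dot W'=-\phi\dot\phi^\top W'/r^2$. For a periodic parallel field of unit length, this gives $W'(t)=W'(0)+O(A^2)$ and
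$$
0=\int_0^1\frac{\phi\dot\phi^\top W'}{r^2}\,dt=\pi A^2\begin{pmatrix}0&1&0\\-1&0&0\\0&0&0\end{pmatrix}W'(0)+O(A^4).
$$
Thus $W'(0)=\pm(0,0,1)^\top+O(A^2)$, which forces $\dim F\le1$. Since $d$ is odd, $\dim F=1$. For a unit vector $x\in F$,
$$
q_{1,x}=-\dot\phi^\top W'/r=\pm4\pi A\big(\sin4\pi t+O(A^2)\big).
$$
By (9) below,
$$
q_*=q_{1,x}\,\frac{\int_0^1hq_{1,x}\,dt}{\int_0^1\omega q_{1,x}^2\,dt}=\frac h\omega+O(A^4).
$$
Theorem 2(i) now yields
$$
\lim_{\varepsilon\to0}\frac{J(\varepsilon)}{\|y\|^2}=\Big(1-\frac{\mu}{(1+\delta)\bar\mu}\Big)^{-2}+O(A^2).
$$
For small $A$, this exceeds $1$. On this noise-free system, with an arbitrarily slow exciting input, MLMS predicts worse than the constant prediction $0$. The projected algorithm has error of order $\varepsilon^2$ on the same data.

## 6 Conclusion

A slowly varying linear representation does not by itself make a nonlinear system predictable by MLMS. The error is determined by how much a representation must move across the regressor. For cyclic inputs this is decided by holonomy, and generically by the number of inputs and by whether the cycles switch. Momentum does not remove the obstruction, whereas projection does. Reference signals that depend on $\varepsilon$, such as the previous sample, and inputs generated by feedback from the estimates are not covered here.

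## Appendix: Proofs

Throughout, $\varepsilon$ is sufficiently small. Let $B_j=\{k:j\le t_k<j+1\}$. For a sequence $x$ and $k\in B_j$, put $\langle x\rangle_k=\varepsilon\sum_{i\in B_j}|x_i|$. The Cauchy–Schwarz inequality gives $\|\langle x\rangle\|\le2\|x\|$. Under Assumptions 1 and 2, Riemann sums give
$$
G_j:=\sum_{k\in B_j}n_kn_k^\top\ge\frac{\alpha}{2\varepsilon}I. \tag{6}
$$

### A.1 Auxiliary lemmas

The first lemma is a dissipation inequality of circle-criterion type. For $\beta=0$ it is the familiar energy bound for LMS (cf. Hassibi et al., 1996).

**Lemma 1.** *If $(z,s,u)$ satisfies (4) for an arbitrary sequence $(h_k)$ and arbitrary initial values, then $\|s\|\le\|u\|\le\|h\|/\omega_0$.*

*Proof.* By convexity, $|s_{k+1}|^2\le\beta|s_k|^2+(1-\beta)u_k^2$. Summing gives $\|s\|\le\|u\|$. Next,
$$
|z_{k+1}|^2-|z_k|^2=2u_k\big(h_k-u_k/a_k+bn_k^\top s_k\big)+u_k^2 .
$$
Let $V_k=|z_k|^2+\frac b{1-\beta}|s_k|^2$. Using $2u_kn_k^\top s_k\le u_k^2+|s_k|^2$, we obtain
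$$
V_{k+1}-V_k\le2u_kh_k-2\omega_ku_k^2\le h_k^2/\omega_0-\omega_0u_k^2 .
$$
Sum over $k$ and use $V_k\ge0$. ∎

**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $\zeta_k\in\mathbb R^{d+1}$ and $u_k^\circ\in\mathbb R$ be arbitrary. Define $s^\circ_0=0$, $s^\circ_{k+1}=\beta s_k^\circ+(1-\beta)u_k^\circ n_k$, and the defects*
$$
\rho_k=\zeta_{k+1}-\zeta_k-u_k^\circ n_k,\qquad g_k=h_k-n_k^\top(\zeta_k-bs_k^\circ)-u_k^\circ/a_k .
$$
*Then $\|u-u^\circ\|\le C(\|g\|+\|\rho\|/\varepsilon)$.*

*Proof.* For $k\in B_j$, let $v_k=n_k^\top G_j^{-1}\sum_{i\in B_j}\rho_i$. By (6), $|v_k|\le C\langle\rho\rangle_k$. Moreover, $\sum_{B_j}v_kn_k=\sum_{B_j}\rho_k$.

Put $u^*=u^\circ+v$. Generate $z^*$ and $s^*$ from $u^*$ by the first two equations of (4), with $z_0^*=\zeta_0$ and $s_0^*=0$. Define $h^*$ by the third equation. The difference
$$
z_k^*-\zeta_k=\sum_{i<k}(v_in_i-\rho_i)
$$
vanishes at the first index of each block, so its norm is at most $C\langle\rho\rangle_k/\varepsilon$. Also $\|s^*-s^\circ\|\le\|v\|$. Hence $\|h-h^*\|\le\|g\|+C\|\rho\|/\varepsilon$.

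Lemma 1, applied to the difference of the two solutions, gives $\|u-u^*\|\le\|h-h^*\|/\omega_0$. Adding $\|v\|\le C\|\rho\|$ finishes the proof. ∎

The next lemma replaces the algorithm by a weakly damped transport equation.

**Lemma 3.** *Let Assumptions 1 and 2 hold, and let $w$ solve*
$$
\dot w=-(\dot n^\top w)n-(h-\omega q)\dot n,\qquad q=-\varepsilon\,\dot n^\top w,\qquad w(0)=0. \tag{7}
$$
*Then $w\perp n$, $|w|\le C/\varepsilon$, $|q|+|\dot q|+|\ddot q|\le C$, and $\|(u_k-q_k)_k\|\le C\varepsilon$.*

*Proof.* Differentiation shows that $n^\top w$ is constant, so $w\perp n$.

For a parallel field $W$ and $t\in[j,j+1]$,
$$
|n(t)^\top W(j)|=|n(t)^\top(W(j)-W(t))|\le\int_j^{j+1}|\dot n^\top W| .
$$
Squaring, integrating in $t$ and using Assumption 2 gives
$$
\int_j^{j+1}(\dot n^\top W)^2dt\ge\alpha|W(j)|^2. \tag{8}
$$

Let $x\perp n$ solve the differential equation in (7) with $h=0$. Then $\frac d{dt}|x|^2=-2\varepsilon\omega(\dot n^\top x)^2$. On $[j,j+1]$, $x$ differs by at most $C\varepsilon|x(j)|$ from the parallel field with the same value at $j$. By (8),
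$$
|x(j+1)|^2\le(1-\varepsilon\omega_0\alpha)|x(j)|^2 .
$$
The forcing $h\dot n$ is bounded and orthogonal to $n$, so variation of constants gives $|w|\le C/\varepsilon$. Equation (7) then gives $|\dot w|+|\ddot w|\le C/\varepsilon$, and the bounds on $q$ follow.

Put $\psi=h-\omega q$ and $Z=w+\psi n$, so that $\dot Z=(q/\varepsilon+\dot\psi)n$. We apply Lemma 2 with
$$
\zeta_k=Z_k-\tfrac12q_kn_k,\qquad u_k^\circ=q_k+\varepsilon\dot\psi_k .
$$
The trapezoidal and rectangle rules give
$$
\rho_k=\Big[\frac1\varepsilon\int_{t_k}^{t_{k+1}}qn\,dt-\frac{q_kn_k+q_{k+1}n_{k+1}}2\Big]+\Big[\int_{t_k}^{t_{k+1}}\dot\psi n\,dt-\varepsilon\dot\psi_kn_k\Big]=O(\varepsilon^2).
$$
Since $qn$ is Lipschitz, $s_k^\circ=q_kn_k+O(\varepsilon+\beta^k)$. Therefore
$$
g_k=\omega_kq_k-\Big(\frac1{a_k}-\frac12-b\Big)q_k+O(\varepsilon+\beta^k)=O(\varepsilon+\beta^k).
$$
Lemma 2 gives the last claim. ∎

**Lemma 4.** *Under Assumption 3, MLMS satisfies $\|e\|\ge c\varepsilon$, with or without projection.*

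*Proof.* By nondegeneracy, the Gram matrix of $(h,n)$ on each cycle is positive definite. Hence $\varepsilon\sum_{B_j}(h_k-n_k^\top x)^2\ge c$ for all $j$ and all $x$. Take for $x$ the estimate at the first index of $B_j$. Then
$$
|h_k-n_k^\top x|\le|e_k|+\langle s\rangle_k/\varepsilon ,
$$
and so $c\le\|e\|+2\|s\|/\varepsilon$. Both algorithms satisfy $|s_{k+1}|\le\beta|s_k|+\mu|e_k|$ for $k\ge1$, because projection is nonexpansive. Thus $\|s\|\le C\|e\|$, and the claim follows. ∎

### A.2 Proof of Theorem 1

*Upper bound.* Given a representation $\theta$, take $\zeta_k=\theta(t_k)$ and $u_k^\circ=n_k^\top(\zeta_{k+1}-\zeta_k)$. Then $\|u^\circ\|\le\varepsilon\|\dot\theta\|$ and $\|g\|\le C\|u^\circ\|$. Since $\rho_k=P_k\int_{t_k}^{t_{k+1}}\dot\theta\,dt$ and $P$ is Lipschitz,
$$
\|\rho\|\le\varepsilon\big(\|P\dot\theta\|+C\varepsilon\|\dot\theta\|\big).
$$
Lemma 2 and the infimum over $\theta$ give $\|u\|\le C\mathcal K(\varepsilon)$.

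*Lower bound.* We build a representation from the iterates. By Lemma 1 and (4), $\|n^\top z\|\le C$. For $i,k\in B_j$, we have $|n_i^\top z_k|\le|n_i^\top z_i|+\langle u\rangle_k/\varepsilon$. Squaring, summing over $i$ and using (6) gives
$$
\|z\|\le C(1+\|u\|/\varepsilon).
$$

Let $z(t)$ interpolate the points $z_k$ linearly, and put $\chi=h-n^\top z$. Then $\theta=z+\chi n$ is a linear representation. On $(t_k,t_{k+1})$ we have $\dot z=u_kn_k/\varepsilon$, so $|P\dot z|\le C|u_k|$. Because $\dot n=P\dot n$,
$$
|\ddot\chi|=|\ddot h-\ddot n^\top z-2\dot n^\top P\dot z|\le C(1+|z_k|+|u_k|).
$$
At the nodes, $\chi_k=u_k/a_k-bn_k^\top s_k$. On the interval,
$$
|\chi|+\varepsilon|\dot\chi|\le C\big(|\chi_k|+|\chi_{k+1}|+\varepsilon^2\sup|\ddot\chi|\big).
$$
It follows that $\|\chi\|+\varepsilon\|\dot\chi\|\le C(\|u\|+\varepsilon^2)$. Since $\dot\theta=\dot z+\dot\chi n+\chi\dot n$ and $P\dot\theta=P\dot z+\chi\dot n$, we obtain
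$$
\mathcal K(\varepsilon)\le C(\|u\|+\varepsilon^2).
$$

Finally, $\varepsilon\mathcal K(1)\le\mathcal K(\varepsilon)\le\mathcal K(1)$. If $\mathcal K(1)=0$, the lower bound is trivial. Otherwise the term $C\varepsilon^2$ is absorbed by the left-hand side for small $\varepsilon$. The last assertion of the theorem follows from the definition of $\mathcal K$. ∎

### A.3 Proof of Theorem 2

If $w$ solves the transport equation and $W$ is parallel, then $\frac d{dt}W^\top w=-h\,\dot n^\top W$. Hence
$$
x^\top\tau_i=\int_0^1h\,q_{i,x}\,dt\qquad(x\in F). \tag{9}
$$
A common fixed point $p$ gives $\tau_i=(I-R_i)p\perp F$, and thus $\nu=0$. So the three cases are exclusive and exhaustive.

*Step 1: removing the axial drift.* Let $W_*$ be the parallel field along the whole input with $W_*(0)=x_*$. It equals $x_*$ at all integers, and $q_*=-\dot n^\top W_*$. The pair
$$
\tilde w=w-W_*/\varepsilon,\qquad\tilde q=q-q_*
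$$
satisfies the equations in (7), apart from the initial condition, with $h$ replaced by $\tilde h=h-\omega q_*$.

Let $\tilde T_iw=R_iw+\tilde\tau_i$ be the holonomies computed with $\tilde h$. By (9) applied to $\tilde h$, the projection of $\sum_i\pi_i\tilde\tau_i$ onto $F$ is $\nu-Qx_*=0$.

*Step 2: centering.* This step is a martingale decomposition in the manner of Gordin (1969). Put $\bar R=\sum_i\pi_iR_i$. Strict convexity of the Euclidean ball gives $\ker(I-\bar R)=F$, so the range of $I-\bar R^\top$ is $F^\perp$. The equation $\sum_i\pi_i\tilde T_i^{-1}p=p$ reads
$$
(I-\bar R^\top)p=-\sum_i\pi_iR_i^\top\tilde\tau_i .
$$
By Step 1, the right-hand side lies in $F^\perp$. A solution $p$ therefore exists and is unique modulo $F$.

The vectors $\xi_i=\tilde T_i^{-1}p-p$ do not depend on the choice of $p$, and $\sum_i\pi_i\xi_i=0$. The number $\tilde\Lambda=\sum_i\pi_i|\xi_i|^2$ vanishes exactly when the $\tilde T_i$ have a common fixed point. In particular, $\tilde\Lambda=0$ if $M=1$.

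*Step 3: energy balance.* On $[j,j+1)$, let $w^\circ$ solve the transport equation for $\tilde h$ with $w^\circ(j)=p+\xi_{i_j}$. Then $|w^\circ|\le C$, and $w^\circ(t)\to p$ as $t\uparrow j+1$. Put $X=\tilde w-w^\circ$. Between integers,
$$
\frac d{dt}|X|^2=2\omega\tilde q\,\dot n^\top X=-\frac2\varepsilon\,\omega\tilde q^2-2\omega\tilde q\,\dot n^\top w^\circ .
$$
At an integer $j\ge1$, $|X|^2$ jumps by $|\xi_{i_j}|^2-2\xi_{i_j}^\top X(j-)$.

The vector $X(j-)=\tilde w(j)-p$ is determined by $i_0,\dots,i_{j-1}$, and $|X|\le C/\varepsilon$. By the strong law for bounded martingale differences, the average jump converges almost surely to $\tilde\Lambda$. Thus $S_N^2=\frac1N\int_0^N\omega\tilde q^2dt$ satisfies
$$
\big|S_N^2-\tfrac12\tilde\Lambda\varepsilon\big|\le C\varepsilon S_N+o(1)\qquad(N\to\infty).
$$
Consequently $\|\sqrt\omega\,\tilde q\|=(\tilde\Lambda\varepsilon/2)^{1/2}+O(\varepsilon)$. The function $\sqrt\omega\,\tilde q$ is Lipschitz uniformly in $\varepsilon$, so sampling changes its seminorm by $O(\varepsilon)$. Lemma 3 now gives
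$$
\big\|\big(\sqrt{\omega_k}\,(u_k-q_*(t_k))\big)_k\big\|=(\tilde\Lambda\varepsilon/2)^{1/2}+O(\varepsilon). \tag{10}
$$

*Step 4: the three cases.* If $\nu\ne0$, then $x_*\ne0$, and $J_0>0$ by (8). The strong law gives $\|rq_*/a\|^2=J_0$, and sampling again changes the seminorm by $O(\varepsilon)$. So (10) proves (i).

If $\nu=0$, then $q_*=0$ and $\tilde T_i=T_i$. Then (10) proves (ii) and the upper bound in (iii). Lemma 4 supplies the lower bound in (iii). ∎

### A.4 Proof of Theorem 3

**(a)** Write $n=(\cos\vartheta,\sin\vartheta)^\top$ with $\vartheta=\arctan\phi$, and $w=\sigma(-\sin\vartheta,\cos\vartheta)^\top$. The transport equation becomes $\dot\sigma=-h\dot\vartheta$. Here $h$ is a function of $\vartheta\in(-\pi/2,\pi/2)$, so the integral over a cycle is zero.

**(b)** We use the alternative between translations and a fixed point that is familiar for affine holonomy groups (Kobayashi and Nomizu, 1963), and prove what is needed directly.

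Let $\mathcal G$ be the set of holonomies of piecewise smooth loops based at $0\in\mathbb R^d$. Here $E=\{0\}\times\mathbb R^d$. Transport is invariant under reparametrization, and concatenation and reversal make $\mathcal G$ a group.

Each element of $\mathcal G$ comes from a cycle of the required kind. Since $f$ is nonaffine, there are $d+2$ points $x$ at which the vectors $(1,x,f(x))$ are independent. Appending a path through these points, followed by its reversal, makes a loop nondegenerate without changing its holonomy. A reparametrization that pauses at the corners and endpoints then makes it smooth.

Consider the boundary of a circular sector with vertex $0$, radius $\sqrt3$ and opening $\vartheta\in[0,2\pi]$, lying in a two-dimensional subspace of $\mathbb R^d$. Along it, $n$ stays in a unit two-sphere and encloses area $\vartheta(1-\cos\frac\pi3)=\vartheta/2$. By the Gauss–Bonnet theorem, the linear part of the holonomy rotates that subspace by $\pm\vartheta/2$, according to orientation. It fixes the orthogonal complement. The translation part has norm at most $\int|h||\dot n|\,dt\le C$.

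Every rotation is a product of at most $d/2$ such planar rotations. So every $R\in SO(E)$ is the linear part of an element of $\mathcal G$ whose translation part has norm at most a fixed constant.

Suppose that $\mathcal G$ contains no nonzero translation. Then its elements are determined by their linear parts, so the orbit of $0$ is bounded. The center $p$ of the smallest ball containing this orbit is fixed by $\mathcal G$. Transport of $p$ from $0$ to $x\in\mathbb R^d$ is therefore independent of the path, and transport along rays shows that it is smooth in $x$. We obtain a smooth function $\theta(x)$ and scalar functions $\lambda_i$ with
$$
\varphi(x)^\top\theta(x)=f(x),\qquad\partial_i\theta=\lambda_i\varphi,\qquad\text{where }\varphi(x)=(1,x^\top)^\top .
$$
Equality of mixed derivatives gives
$$
(\partial_j\lambda_i-\partial_i\lambda_j)\varphi+\lambda_i\partial_j\varphi-\lambda_j\partial_i\varphi=0 .
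$$
For $i\ne j$, the vectors $\varphi,\partial_i\varphi,\partial_j\varphi$ are independent. Since $d\ge2$, all $\lambda_i$ vanish. Then $\theta$ is constant and $f$ is affine, a contradiction.

So $\mathcal G$ contains a nonzero translation. By conjugation, it contains all translations of the same length, and for $d\ge2$ these generate all translations. Together with the rotations above, this proves (b).

**(c)** By (b), choose cycles $\gamma_\pm$ with holonomies $w\mapsto w\pm x$, where $|x|=1$. An *episode* consists of $L$ copies of $\gamma_+$ followed by $L$ copies of $\gamma_-$. Concatenate episodes with i.i.d. lengths satisfying $\mathbb P(L=l)\propto l^{-2-\kappa}$. Then $\mathbb EL<\infty$ and
$$
\mathbb E\big[L\min(1,\varepsilon L)^2\big]\asymp\varepsilon^\kappa .
$$
Define the cost of a representation on an episode as $\int\big(|P\dot\theta|^2+\varepsilon^2(1+|\dot\theta|^2)\big)dt$.

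For an upper bound, take $w=0$ on episodes with $L>1/\varepsilon$, at cost $O(L)$. On the other episodes, transport $w$ from $0$. It returns to $0$ and satisfies $|w|\le CL$, so the cost is $O(\varepsilon^2L^3)$.

Conversely, every representation costs at least $cL\min(1,\varepsilon L)^2$ on each episode. This is trivial for $L=1$. For $L\ge2$, shift time so that the episode starts at $0$.

If $\int_0^L|P\dot\theta|\ge L/8$, the cost is at least $L/64$ by Cauchy–Schwarz. Otherwise (5) gives $|w(j)-w(0)-jx|\le L/8$ for $0\le j<L$. The points $w(0)+jx$ have root-mean-square norm at least $\sqrt{(L^2-1)/12}\ge L/4$, so $\sum_{j<L}|w(j)|^2\ge L^3/64$. By Assumption 2,
$$
\alpha|w(j)|^2\le\int_j^{j+1}\big(n(t)^\top\theta(j)\big)^2dt\le C\Big(1+\int_j^{j+1}|\dot\theta|^2dt\Big).
$$
The cost is then at least $c\varepsilon^2L^3$.

The strong law gives $\mathcal K(\varepsilon)^2+\varepsilon^2\asymp\varepsilon^\kappa$ almost surely, simultaneously for all small rational $\varepsilon$. Monotonicity of $\mathcal K$ extends this to all small $\varepsilon$. Fix such a realization. Since $\kappa<2$, Theorem 1 completes the proof. ∎

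### A.5 Proof of Theorem 4

Identify $E$ with $\mathbb R^d$ by deleting the first coordinate. For $d\ge2$, consider the following rank conditions.

- **$M=1$, $d$ even:** $I-R_1$ has rank $d$. Then $T_1$ has a fixed point, which is case (iii). An example is $R_1=-I$.
- **$M=1$, $d$ odd:** $(I-R_1\ \ \tau_1)$ has rank $d$. Since $I-R_1$ is singular, $\tau_1$ lies outside its range $F^\perp$, which is case (i). An example is $R_1=\operatorname{diag}(1,-1,\dots,-1)$ with $\tau_1=(1,0,\dots,0)^\top$.
- **$M\ge2$:** $\begin{pmatrix}I-R_1&\tau_1\\I-R_2&\tau_2\end{pmatrix}$ has rank $d+1$. Then $F=\{0\}$ and there is no common fixed point, which is case (ii). For an example, take two rotations with no common nonzero fixed vector, and choose the last column outside the span of the first $d$.

Define $\Phi:\mathcal L_M\to\mathbb R$ as the sum of the squared maximal minors of the relevant matrix, multiplied by the Gram determinants of $(1,\gamma_i,f\circ\gamma_i)$ for $i=1,\dots,M$. For $d=1$, use the Gram determinants alone and recall Theorem 3(a). By Theorem 2, the table holds wherever $\Phi\ne0$. This set is open because $\Phi$ is continuous.

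There is $\gamma^*\in\mathcal L_M$ with $\Phi(\gamma^*)\ne0$. For $d\ge2$ this follows from Theorem 3(b) and the examples above. For $d=1$, take $M$ copies of a nondegenerate cycle.

For any $\gamma\in\mathcal L_M$, the function $\lambda\mapsto\Phi((1-\lambda)\gamma+\lambda\gamma^*)$ is real-analytic on $\mathbb R$. Indeed, the Gram integrands and the coefficients of the linear transport equation extend holomorphically in $\lambda$ near each real value, uniformly in $t\in[0,1]$. The function is nonzero at $\lambda=1$, so its zeros are isolated. Hence $\gamma$ is a limit of points at which $\Phi\neq0$. ∎

### A.6 Proof of Theorem 5

We combine a descent inequality for inertial methods (cf. Ochs et al., 2014) with an error bound.

Put $\eta_k=e_k/r_k$, $\eta_k^+=\eta_k-n_k^\top s_{k+1}$, and $\mu_k=(1-\beta)a_k\in[\mu/(1+\delta),\mu]$. For $k\ge1$ the estimates lie in $\mathcal D$, so $\eta_k$ is bounded. The projection satisfies
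$$
(\mu_k\eta_kn_k+\beta s_k-s_{k+1})^\top(x-\hat\theta_{k+1})\le0\qquad(x\in\mathcal D). \tag{11}
$$

Take $x=\hat\theta_k$ in (11). Using
$$
2\eta_kn_k^\top s_{k+1}=\eta_k^2-(\eta_k^+)^2+(n_k^\top s_{k+1})^2,\qquad 2s_k^\top s_{k+1}\le|s_k|^2+|s_{k+1}|^2,
$$
we get
$$
(2-\beta-\mu)|s_{k+1}|^2-\beta|s_k|^2\le\mu_k\eta_k^2-\mu_k(\eta_k^+)^2 .
$$
Since $\eta_k^+=h_k-n_k^\top\hat\theta_{k+1}$ and $\mathcal D$ is bounded, Assumption 1 gives $|\sqrt{\mu_k}\,\eta_k^+-\sqrt{\mu_{k+1}}\,\eta_{k+1}|\le C\varepsilon$. Hence
$$
\mu_k(\eta_k^+)^2\ge\mu_{k+1}\eta_{k+1}^2-C\varepsilon|\eta_{k+1}| .
$$
Averaging over $k$ yields
$$
(2-2\beta-\mu)\|s\|^2\le C\varepsilon\|\eta\|. \tag{12}
$$

Now take $x=\theta(t_k)+\varrho\operatorname{sgn}(\eta_k)n_k$ in (11), with $\theta$ from Assumption 4. This gives
$$
\mu_k\big(\eta_k\eta_k^++\varrho|\eta_k|\big)\le\operatorname{diam}(\mathcal D)\,(|s_k|+|s_{k+1}|).
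$$
As $\eta_k\eta_k^+\ge-C|s_{k+1}|$, it follows that $\|\eta\|\le C\|s\|$. With (12), we get $\|\eta\|^2\le C\varepsilon\|\eta\|$. Since $\|\eta\|$ is finite, $J(\varepsilon)\le C\varepsilon^2$. Lemma 4 gives the matching lower bound under Assumption 3. ∎
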